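# A Short Proof That Top-Down Decision Tree Algorithms Boost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns and Mansour proved that top-down decision tree algorithms are boosting algorithms. They gave separate tree size bounds for the Gini criterion of CART, the entropy criterion of C4.5, and the criterion $2\sqrt{q(1-q)}$. We derive all three bounds from one short argument. Its main step is that, for any concave criterion, the gain of a split is at least a second difference of the criterion. This follows by applying the definition of concavity twice. A single linear recurrence then finishes the proof, with explicit constants and a better bound for the Gini criterion.

An appendix, which the proof does not need, shows that trees of size $(1/\epsilon)^{O(1/\gamma^2)}$ in fact suffice for all three criteria, where $\epsilon$ is the desired error and $\gamma$ is the advantage of the weak hypotheses.

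## 1 Introduction

Programs such as CART [2] and C4.5 [8] grow a decision tree greedily, choosing each split to reduce a concave measure of impurity called the splitting criterion. Kearns and Mansour [3] explained their success in terms of weak learning [10]. If some available test always predicts the target slightly better than a coin flip, then the greedy tree reaches any desired accuracy, at a size depending only on that accuracy and on the advantage.

The hard part of their proof is a lower bound on the gain of one split. The gain depends on the fraction $\tau$ of the data sent to one child, and the weak learning assumption does not fix $\tau$. They therefore expand the gain to third order, locate the worst $\tau$ by a constrained minimization, and estimate the result for each criterion. This leads to three different recurrences, two of them nonlinear.

Shorter arguments are known for parts of the theorem. Blanc, Lange, Malik and Tan [1] express the weak learning assumption as a covariance bound and give a brief, noise-tolerant proof of the Gini bound $2^{O(1/\gamma^2\epsilon^2)}$. Their proof applies to other criteria, as does the analysis of proper losses by Mansour, Nock and Williamson [5], but both give bounds of the Gini type rather than the two stronger ones. The square-root criterion has special algebraic structure, shared with AdaBoost, which is used by Schapire and Singer [11] and by Mansour and McAllester [4]. Nock and Henecka [7] obtain size $(1/\epsilon)^{16/\gamma^2}$ for it by adapting the original analysis. Takimoto and Maruoka [12] interpret the gain as a generalized mutual information. From that viewpoint one can treat each criterion with its own tool: the variance decomposition for Gini, Pinsker's inequality for entropy, and the Cauchy–Schwarz inequality for the square root.

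In this paper we prove the whole theorem without these tools and without any minimization. Two observations suffice. First, concavity alone eliminates $\tau$, for every criterion at once (Lemma 5.1). Second, if we track the excess of the impurity over $\epsilon$, then all three criteria obey the same linear recurrence.

From [3] we keep the idea of invoking the weak hypothesis on a balanced distribution and the idea of averaging over the leaves; we prove both steps here. Lemma 5.1 is an elementary relative of the generalized Pinsker inequalities of Reid and Williamson [9], and tracking an excess is a standard device for greedy algorithms. What we contribute is their use in this proof.

The differences among the three bounds have been taken as evidence that the square-root criterion boosts faster than the other two [3, 6, 7], although Kearns and Mansour point out that they have no matching lower bounds. The Appendix shows that no such lower bounds exist for the Gini and entropy criteria: both achieve size polynomial in $1/\epsilon$ for fixed $\gamma$. To our knowledge this is new.

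## 2 Top-Down Decision Tree Learning Algorithms

Fix a boolean target function $f$ on a domain $X$, a distribution $P$ on $X$, and a class $F$ of boolean node functions. We write $\log$ for the base 2 logarithm. The *splitting criterion* $G$ is one of

$$4q(1-q),\qquad H(q)=-q\log q-(1-q)\log(1-q),\qquad 2\sqrt{q(1-q)}.$$

Each is concave, vanishes at $0$ and $1$, and has maximum $G(1/2)=1$. Hence $G(q)\ge 2\min(q,1-q)$.

For a leaf $\ell$ of a tree $T$, let $w(\ell)$ be the probability of reaching $\ell$, and let $q(\ell)=\Pr[f=1\mid \ell]$. We take $q(\ell)=0$ if $w(\ell)=0$. A leaf is *pure* if $q(\ell)\in\{0,1\}$. Every leaf predicts its majority label, so the error and the impurity of $T$ are

$$\epsilon(T)=\sum_\ell w(\ell)\min(q(\ell),1-q(\ell)),\qquad G(T)=\sum_\ell w(\ell)\,G(q(\ell)),$$

and $\epsilon(T)\le G(T)/2$.

Suppose a leaf $\ell$ with $q=q(\ell)$ is split by $h\in F$. Let $\tau=\Pr[h=1\mid\ell]$, and let $p$ and $r$ be the values of $q(\cdot)$ at the children $h=0$ and $h=1$. Then $q=(1-\tau)p+\tau r$. The split lowers $G(T)$ by $w(\ell)\Delta(\ell,h)$, where

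$$\Delta(\ell,h)=G(q)-(1-\tau)G(p)-\tau G(r)\ \ge\ 0$$

is the *local drop*. (At a leaf of weight zero we set $\Delta=0$.)

Algorithm $\mathbf{TopDown}_{F,G}(t)$ starts from a single leaf and makes $t$ splits, each time choosing a pair $(\ell,h)$ that maximizes $w(\ell)\Delta(\ell,h)$. As in [3], we assume that the maximum is attained. Ties may be broken arbitrarily, and rescaling $G$ does not affect the algorithm. We write $G_n$ for the impurity after $n$ splits.

## 3 The Weak Hypothesis Assumption

**Definition 1** *Let $0<\gamma\le 1/2$. The target $f$ **$\gamma$-satisfies the Weak Hypothesis Assumption** with respect to $F$ if every distribution on $X$ admits some $h\in F$ with $\Pr[h\ne f]\le 1/2-\gamma$.*

We need the assumption only for the *balanced distributions* at the impure leaves that the algorithm creates. The balanced distribution at $\ell$ is the equal mixture of $P(\cdot\mid\ell,f=1)$ and $P(\cdot\mid \ell,f=0)$.

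## 4 Statement of the Main Result

**Theorem 4.1** *Let $f$ $\gamma$-satisfy the Weak Hypothesis Assumption with respect to $F$, let $P$ be any distribution, and let $0<\epsilon\le 1/2$. Put*

$$\lambda=\begin{cases}8\gamma^2\epsilon & \text{if } G(q)=4q(1-q),\\ 2\gamma^2/\ln(2/\epsilon) & \text{if } G(q)=H(q),\\ \gamma^2 & \text{if } G(q)=2\sqrt{q(1-q)}.\end{cases}$$

*If $t\ge(1/\epsilon)^{1/\lambda}$, then the output of $\mathbf{TopDown}_{F,G}(t)$ has error less than $\epsilon$.*

*Suppose instead that the algorithm is run on the empirical distribution of $m$ random examples, and that $F$ has VC dimension $D$. Then the same conclusion holds with probability greater than $1-\delta$, once $m$ exceeds a fixed polynomial in $D$, $t$, $1/\epsilon$ and $\log(1/\delta)$.*

The three sizes in Theorem 4.1 of [3] are, respectively,

$$2^{c/(\gamma^2\epsilon^2)},\qquad (1/\epsilon)^{c\log(1/\epsilon)/\gamma^2},\qquad (1/\epsilon)^{c/\gamma^2}.$$

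Since $\log(1/\epsilon)\le 1/\epsilon$ and $\ln(2/\epsilon)\le 2\log(1/\epsilon)$, our statement gives all three with $c=1$.[^1] For the Gini criterion it also improves the $1/\epsilon^2$ in the exponent to $\log(1/\epsilon)/\epsilon$.

The dependence of the sample size on $F$ is left implicit in [3], which appeals to Occam's Razor. For finite $F$ we have $D\le\log|F|$. Some such dependence is necessary: if $F$ contains all boolean functions, then every target satisfies the assumption, yet no algorithm learns a random target on $10m$ equally likely points from $m$ examples.

The following strengthening is proved separately in the Appendix.

**Theorem 4.2** *For $f$, $P$ and $\epsilon$ as in Theorem 4.1, and for each of the three criteria, the output of $\mathbf{TopDown}_{F,G}(t)$ has error less than $\epsilon$ whenever $t\ge(1/\epsilon)^{18/\gamma^2}$.*

[^1]: Nothing is lost by assuming $\epsilon\le1/2$, since majority labels always give error at most $1/2$. In the sample version, the range $1/2<\epsilon<3/4$ follows from the case $\epsilon=1/2$ by enlarging $c$. For $\epsilon\ge3/4$, the empirical error is at most $1/2$, and Section 5.4 applies with $\beta=1/8$.

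## 5 Proof of the Main Result

We show that every leaf has a split with local drop at least $\lambda(G(q)-\epsilon)$, and then average over the leaves. Throughout, $v=q(1-q)$.

### 5.1 The Local Drop Is at Least a Second Difference.

For any split, put

$$s=\tau(r-q)=(1-\tau)(q-p).$$

This is the covariance of $f$ and $h$ at the leaf.

**Lemma 5.1** *For every concave $G$ and every split,*

$$\Delta(\ell,h)\ \ge\ 2G(q)-G(q+s)-G(q-s).$$

**Proof:** We have $q+s=\tau r+(1-\tau)q$ and $q-s=(1-\tau)p+\tau q$. By concavity,

$$G(q+s)\ge\tau G(r)+(1-\tau)G(q),\qquad G(q-s)\ge(1-\tau)G(p)+\tau G(q).$$

The two right-hand sides add up to $2G(q)-\Delta(\ell,h)$. □(Lemma 5.1)

### 5.2 The Drop Supplied by a Weak Hypothesis.

Let $\kappa=-G''$. For the Gini, entropy and square-root criteria, respectively,

$$\kappa(q)=8,\qquad \kappa(q)=\frac{1}{v\ln 2},\qquad \kappa(q)=\frac{1}{2v^{3/2}}. \tag{1}$$

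In each case $\kappa$ is convex on $(0,1)$, being a convex nonincreasing function of the concave function $v$.

**Lemma 5.2** *At every impure leaf $\ell$, some $h\in F$ has $\Delta(\ell,h)\ge4\gamma^2v^2\kappa(q)$.*

**Proof:** For a split $h$, let $a=\Pr[h=1\mid\ell,f=1]$ and $b=\Pr[h=1\mid\ell,f=0]$. Then $\tau r=qa$ and $\tau=qa+(1-q)b$, so

$$s=q(a-\tau)=v(a-b). \tag{2}$$

The error of $h$ on the balanced distribution is $(1-a+b)/2$. The Weak Hypothesis Assumption therefore supplies an $h$ with $a-b\ge2\gamma$. For this $h$ we have $2\gamma v\le s\le v<\min(q,1-q)$.

On $[0,s]$, the function $\phi(y)=2G(q)-G(q+y)-G(q-y)$ satisfies $\phi(0)=\phi'(0)=0$ and

$$\phi''(y)=\kappa(q+y)+\kappa(q-y)\ge2\kappa(q).$$

By Lemma 5.1, $\Delta(\ell,h)\ge\phi(s)\ge\kappa(q)s^2\ge4\gamma^2v^2\kappa(q)$. □(Lemma 5.2)

**Lemma 5.3** *At every leaf $\ell$, some $h\in F$ has $\Delta(\ell,h)\ge\lambda\,(G(q)-\epsilon)$.*

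**Proof:** At a pure leaf the right-hand side is negative. At an impure leaf, substitute (1) into Lemma 5.2.

- For the square-root criterion, the drop is at least $2\gamma^2\sqrt v=\lambda G(q)$.

- For the Gini criterion, it is at least $32\gamma^2v^2=2\gamma^2G(q)^2$. This is at least $\lambda(G(q)-\epsilon)$ because $(G(q)-2\epsilon)^2\ge0$.

- For entropy, it is at least $4\gamma^2v/\ln2=\lambda\cdot2v\log(2/\epsilon)$. By symmetry assume $q\le1/2$, so that $q\le2v$. Since $H$ lies below its tangent at $\epsilon/2$, and $-\log(1-z)\le2z$ on $[0,1/2]$,

$$H(q)\le q\log\frac2\epsilon+(1-q)\log\frac1{1-\epsilon/2}\le2v\log\frac2\epsilon+\epsilon.$$

□(Lemma 5.3)

### 5.3 Finishing Up: One Linear Recurrence.

Just before the $n$th split the tree has $n$ leaves. The best split does at least as well as the average of the $n$ splits given by Lemma 5.3, so

$$G_{n-1}-G_n\ \ge\ \frac1n\sum_\ell w(\ell)\,\lambda\,\big(G(q(\ell))-\epsilon\big)=\frac\lambda n\,(G_{n-1}-\epsilon).$$

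That is, $G_n-\epsilon\le(1-\lambda/n)(G_{n-1}-\epsilon)$. Since $\lambda\le1$, $G_0\le1$ and $\sum_{n\le t}1/n>\ln t$, we get

$$G_t-\epsilon\ \le\ (1-\epsilon)\prod_{n=1}^t\Big(1-\frac\lambda n\Big)\ <\ (1-\epsilon)\,t^{-\lambda}\ \le\ (1-\epsilon)\,\epsilon.$$

The output tree $T$ therefore satisfies

$$\epsilon(T)\le G_t/2<\epsilon-\epsilon^2/2, \tag{3}$$

which proves the first part of Theorem 4.1. If the algorithm only finds a split with half the best gain, the same argument applies with $\lambda/2$ in place of $\lambda$.

### 5.4 Learning from a Sample.

We use two standard facts, with the usual measurability conventions.

- A class of VC dimension $D$ labels any $k$ points in at most $(k+1)^D$ ways (Sauer's lemma [14]).
- Suppose a class labels any $2m$ points in at most $N$ ways. Then the probability that some member's true error and its empirical error on $m$ examples differ by more than $\beta$ is at most $4Ne^{-m\beta^2/8}$ (Vapnik and Chervonenkis [13]).

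Definition 1 covers all distributions, so (3) applies to the empirical distribution and bounds the empirical error of the output. A tree with $t$ internal nodes has one of at most $4^t$ shapes and one of $2^{t+1}$ leaf labelings. Such trees therefore label $2m$ points in at most $4^t2^{t+1}(2m+1)^{Dt}$ ways. Taking $\beta=\epsilon^2/2$, the true error is less than $\epsilon$ except with probability at most

$$8^{t+1}(2m+1)^{Dt}e^{-m\epsilon^4/32}.$$

This is less than $\delta$ once $m$ exceeds a polynomial in $D$, $t$, $1/\epsilon$ and $\log(1/\delta)$. □(Theorem 4.1)

## References

[1] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. Popular decision tree algorithms are provably noise tolerant. In *International Conference on Machine Learning*, 2022. arXiv:2206.08899.

[2] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. In *28th ACM Symposium on the Theory of Computing*, 1996. Journal version: *Journal of Computer and System Sciences*, 58(1):109–128, 1999. We cite the numbering of the conference version.

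[4] Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 64(1):103–112, 2002.

[5] Y. Mansour, R. Nock, and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[6] R. Nock, E. Amid, and M. K. Warmuth. Boosting with tempered exponential measures. arXiv:2306.05487, 2023.

[7] R. Nock and W. Henecka. Boosted and differentially private ensembles of decision trees. arXiv:2001.09384, 2020.

[8] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[9] M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12:731–817, 2011.

[10] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

[11] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37(3):297–336, 1999.

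[12] E. Takimoto and A. Maruoka. Top-down decision tree boosting and its applications. In *Progress in Discovery Science*. Springer, 2002.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

## Appendix

Here we prove Theorem 4.2. Nothing in Section 5 depends on this material. The idea is that a reweighted square-root impurity never increases, whichever of the three criteria chooses the splits. Put

$$\eta=\gamma^2/16,\qquad \Phi(T)=\sum_\ell w(\ell)^{1-\eta}\sqrt{q(\ell)(1-q(\ell))}.$$

The split chosen by the algorithm need not be a weak hypothesis, so we first show that it still separates the two classes. We use $a$ and $b$ as in the proof of Lemma 5.2, and write $d=|a-b|$ and $\sigma=\sqrt{\tau(1-\tau)}$.

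**Lemma A.1** *If the algorithm splits an impure leaf, then its split has $0<\tau<1$ and $d^2\ge2\gamma^2\sigma^2$.*

**Proof:** The chosen split is the best one at its leaf, so its local drop satisfies $\Delta\ge4\gamma^2v^2\kappa(q)>0$ by Lemma 5.2. In particular $0<\tau<1$.

We now bound $\Delta$ from above. For $u,x\in(0,1)$, the point $y=uq+(1-u)x$ satisfies $y(1-y)\ge uv$ by concavity. Hence $\kappa(y)\le u^{-3/2}\kappa(q)$ by (1). Taylor's formula gives

$$G(q)+G'(q)(x-q)-G(x)=(x-q)^2\int_0^1u\,\kappa\big(uq+(1-u)x\big)\,du\ \le\ 2\kappa(q)(x-q)^2.$$

The inequality between the outer terms extends to $x\in\{0,1\}$ by continuity. Average it over $x=p$ and $x=r$ with weights $1-\tau$ and $\tau$. The linear term vanishes, and (2) gives

$$\Delta\le2\kappa(q)\Big(\frac{s^2}{1-\tau}+\frac{s^2}{\tau}\Big)=\frac{2\kappa(q)v^2d^2}{\sigma^2}.$$

Comparing the two bounds on $\Delta$ proves the claim. □(Lemma A.1)

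**Lemma A.2** *Every tree built by the algorithm has $\Phi(T)\le1/2$.*

**Proof:** This holds for the single leaf, and splitting a pure leaf does not change $\Phi$. Suppose the algorithm splits an impure leaf. The child $h=1$ has weight $\tau w(\ell)$ and $r(1-r)=v\,ab/\tau^2$. Its term in $\Phi$ is thus $\tau^{-\eta}\sqrt{ab}$ times that of its parent. We claim that

$$\tau^{-\eta}\sqrt{ab}\le\frac{a+b}2,\qquad\text{or equivalently}\qquad 4ab\,(\tau^{-2\eta}-1)\le d^2. \tag{4}$$

Since $\tau$ lies between $a$ and $b$, we have $ab\le\tau(\tau+d)$. Bernoulli's inequality with exponent $4\eta\le1$ gives

$$\tau^{-2\eta}-1\le4\eta\,(\tau^{-1/2}-1)\le4\eta\,(1-\tau)/\sqrt\tau.$$

Using Lemma A.1 and $\gamma\le1/2$, we obtain

$$4ab\,(\tau^{-2\eta}-1)\le\gamma^2\sqrt\tau\,(1-\tau)(\tau+d)\le\gamma^2(\sigma^2+\sigma d)\le\frac{d^2}2+\frac{\gamma d^2}{\sqrt2}\le d^2.$$

This proves (4). Replacing $(a,b,\tau)$ by $(1-a,1-b,1-\tau)$ preserves $d$ and $\sigma$, so the factor for the other child is at most $1-(a+b)/2$. The two factors sum to at most $1$, and $\Phi$ does not increase. □(Lemma A.2)

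**Proof of Theorem 4.2:** The impurity stays in $[0,1]$, so one of the $t$ splits lowers it by at most $1/t$. Let $T'$ be the tree just before that split. Splitting never increases the error, so it suffices to show that $\epsilon(T')<\epsilon$.

Since $\min(q,1-q)\le2v$, the leaves of $T'$ with $v<\epsilon/4$ contribute less than $\epsilon/2$ to its error.

Consider any other leaf, with weight $w$. By (1) we have $\kappa\ge4$, so Lemma 5.2 offers a split there that lowers the impurity by at least $16\gamma^2v^2w\ge\gamma^2\epsilon^2w$. The best split gains at most $1/t$, and hence

$$w\le\frac1{\gamma^2\epsilon^2t}\le\epsilon^{16/\gamma^2}.$$

The second inequality uses $t\ge(1/\epsilon)^{18/\gamma^2}$ and the fact that $1/\gamma^2$ and $1/\epsilon^2$ are each at most $(1/\epsilon)^{1/\gamma^2}$. Thus $w^\eta\le\epsilon$. Since $\min(q,1-q)\le\sqrt v$, these leaves contribute at most

$$\sum w\sqrt v\ \le\ \epsilon\,\Phi(T')\ \le\ \epsilon/2$$

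by Lemma A.2. Adding the two contributions gives $\epsilon(T')<\epsilon$. □(Theorem 4.2)
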